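# Repeated Picard–Mann Hybridization Accelerates the Gradient Method Beyond the Silver Rate

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how far the gradient method can be accelerated by the two operations behind hybrid iterations: composing maps (Picard) and combining a map affinely with its own input (Mann). Step-size schedules are the simplest such hybrids, and the best exponent for predetermined schedules is the silver exponent $1.271\ldots$. We show that general hybrids do better. One explicit rule, applied recursively, gives error $O(N^{-r})$ with $r=1.342\ldots>4/3$ after a prescribed number $N$ of gradient evaluations, for every convex function that has a minimizer and a Lipschitz gradient with known constant. The coefficients are fixed in advance and $O(\log N)$ points are stored. On uniformly convex functions with Lipschitz gradient and condition number $\kappa$, the cost is $O(\kappa^{1/r}\log(1/\varepsilon))$. A backtracking version attains this cost without knowing any constant of the problem. We do not reach the exponent $2$ of momentum methods.

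**Keywords:** gradient descent; Picard–Mann hybrid process; silver step sizes; backtracking; convergence rate

**MSC:** 90C25; 90C30; 65K05; 47H09

## 1. Accelerated Gradient Schemes and Their Hybrids

Consider the problem

$$\min f(x),\quad x\in\mathbb R^n, \tag{1}$$

where $f$ is convex, $\nabla f$ is $L$-Lipschitz, and a minimizer $x^*$ exists. We write $f^*=f(x^*)$ and $g_k=\nabla f(x_k)$. The gradient method is

$$x_{k+1}=x_k-t_kg_k. \tag{2}$$

For $t_k=1/L$, it is the Picard iteration of the map $T=I-\nabla f/L$, and its error after $N$ steps is $O(1/N)$.

Stanimirović and Miladinović [1] divided a backtracking step length by the acceleration parameter

$$\gamma_{k+1}=2\,\frac{f(x_{k+1})-f(x_k)-g_k^T(x_{k+1}-x_k)}{\|x_{k+1}-x_k\|^2}. \tag{3}$$

Khan [2] combined the Picard and Mann iterations into the process

$$x_{k+1}=T\big((1-\alpha_k)x_k+\alpha_kTx_k\big). \tag{4}$$

His process led to a family of hybrid gradient methods [3], in which the step is multiplied by a factor $\alpha\in(1,2)$. Our starting point is the member proposed by Petrović, Vučetić and Jovanović Spasojević [4]:

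$$x_{k+1}=x_k-\alpha\,(t_k\gamma_k^{-1}+t_k^2)\,g_k. \tag{5}$$

From numerical tests, they conclude that hybridization improves a method. This raises the question of how much Picard and Mann operations can provably gain.

For step lengths alone, much is now known. Altschuler and Parrilo [5,6] proved that the silver schedule gives (2) the rate $O(N^{-r_s})$, where

$$r_s=\log_2(1+\sqrt2)=1.271\ldots$$

Grimmer, Shu and Wang [7] and Zhang and Jiang [8] gave general rules for joining such schedules. Ye and Liu [9] proved that $r_s$ is the optimal exponent for predetermined nonnegative steps. Jeong and Hong [10] made this sharp up to a constant, for all real steps. Divilkovskiy [11] then reached the exponent $1.275$ with adaptive or random steps.

Less is known when the Mann operation acts on a whole run of steps. Luner and Grimmer [12] obtained small gains from one final extrapolation, and nested averaging was studied in [13] under the name Multilayer Lookahead. To our knowledge, no deterministic hybrid with fixed coefficients was known to beat $r_s$.

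We construct one by hybridizing hybrids. Its exponent $r=1.342\ldots$ is the root of

$$2\cdot3^{-1/r}+24^{-1/r}+150^{-1/r}=1. \tag{6}$$

Theorem 1 gives the rate $O(N^{-r})$ for problem (1), when $L$ and $N$ are known in advance. Theorem 2 treats uniformly convex functions, with known or unknown constants. Nesterov's method [14] remains faster, but it is not built from these two operations.

Several ingredients are borrowed. Our notion of weight and Lemma 2 are versions of the invariant and the joining rule of [7,8]. The comparison of a block with the endpoint of the preceding block is also exploited in [11], where it serves to choose step lengths. We found our numerical proportions with the help of the recursion of the lemniscate method [15], and no result of that work is used. The new ingredient is Lemma 4, which shows that a Mann step about a suitable earlier point multiplies the weight of an entire block.

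## 2. Repeated Hybridization of the Gradient Method

For a map $S$ and a real factor $\alpha$, put

$$M_\alpha(S)=(1-\alpha)I+\alpha S,\qquad G_h=M_{hL}(T)=I-h\nabla f.$$

**Definition 1.** A *hybrid* is an expression obtained from $T$ by finitely many compositions and operations $M_\alpha$. Its *cost* is the number of occurrences of $T$, which equals the number of gradient evaluations.

Khan's map is $T\circ M_\alpha(T)$, and Ishikawa's is $M_\alpha(T\circ M_\beta(T))$. A step-size schedule is a composition of maps $G_h$. Every part of a hybrid receives one point and returns one point. Nesterov's recursion, in contrast, passes on two points at every step.

The usual ways of hybridizing cannot change the order of convergence. We show this with the standard Huber example [16].

**Proposition 1.** *Let $L,R>0$.*

1. *For a hybrid $H$ of cost $N$ with all factors in $[0,1]$, there is an instance of (1) with $\|x_0-x^*\|=R$ and $f(Hx_0)-f^*\ge LR^2/(4N+2)$.*
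2. *For any hybrid $H$ there is $c_H>0$ such that, for each $k\ge1$, some instance with $\|x_0-x^*\|=R$ has $f(H^kx_0)-f^*\ge c_HLR^2/k$.*

**Proof.** Work on $\mathbb R$ with $x_0=R$. If every evaluated derivative equals $\delta$, each computed point has the form $R-\tau\delta/L$, where $\tau$ depends only on the expression. Let $\bar\tau\ge0$ be the largest such $\tau$, and take $\delta=LR/(2\bar\tau+1)$.

Define $f(x)=Lx^2/2$ for $|x|\le\delta/L$, and $f(x)=\delta|x|-\delta^2/(2L)$ otherwise. All computed points are at least $(\bar\tau+1)\delta/L$, so every evaluated derivative is indeed $\delta$. The final error is therefore at least

$$\Big(\bar\tau+\frac12\Big)\frac{\delta^2}{L}=\frac{LR^2}{4\bar\tau+2}. \tag{7}$$

In case 1, an evaluation raises $\tau$ by one and a Mann step averages two earlier values, so $\bar\tau\le N$. In case 2, $\bar\tau$ is at most a constant multiple of $k$. $\square$

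We therefore need factors outside $[0,1]$ and an expression that grows with $N$. Given $s>0$ and four maps, define the *hybridization rule*

$$\mathcal R_s(B_1,B_2,B_3,B_4)=B_4\circ M_{8/5}\Big(G_{s/24}\circ B_3\circ M_{15/8}\big(G_{s/225}\circ B_2\circ G_{s/18}\big)\Big)\circ B_1. \tag{8}$$

The *repeated hybrid gradient* (RHG) map is

$$H_s=\begin{cases}(G_{s/j})^{j},\quad j=\lceil Ls\rceil,& Ls\le150,\\[2pt] \mathcal R_s\big(H_{s/3},H_{s/150},H_{s/24},H_{s/3}\big),& Ls>150.\end{cases} \tag{9}$$

For $Ls>150$, the point $H_s(x)$ is computed as follows:

1. Set $a=H_{s/3}(x)$ and store $a$;
2. Set $z=H_{s/150}\big(a-\frac{s}{18}\nabla f(a)\big)$;
3. Replace $z$ by $a+\frac{15}{8}\big(z-\frac{s}{225}\nabla f(z)-a\big)$;
4. Replace $z$ by $H_{s/24}(z)$;
5. Replace $z$ by $a+\frac85\big(z-\frac{s}{24}\nabla f(z)-a\big)$ and discard $a$;
6. Return $H_{s/3}(z)$.

The factors $8/5$ and $15/8$ lie in the interval $(1,2)$ used in (5), but they act on whole blocks. The point $a$ is held only during calls with parameter at most $s/24$. Hence, for $Ls\ge1$, at most $\log_{24}(Ls)$ such points are stored at any time.

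## 3. Convergence of the RHG Method on the Set of Smooth Convex Functions

Points of $\mathbb R^n\times\mathbb R$ are written $U=(u,v)$ and $Y=(y,\phi)$. We put $\hat y=(y,f(y))$ and denote the epigraph of $f$ by $\operatorname{epi}f$. Define

$$E[x,Y,g,s](U)=\|x-u\|^2-\|y-u\|^2-s^2\|g\|^2+2s(v-\phi),$$

$$C[Y,g](U)=2\big(v-\phi-g^T(u-y)\big).$$

Both functions are affine in $U$. They are unchanged by a common translation of all points, and for $\alpha>0$ they satisfy

$$E[\alpha x,\alpha Y,g,\alpha s](\alpha U)=\alpha^2E[x,Y,g,s](U),\qquad C[\alpha Y,g](\alpha U)=\alpha\,C[Y,g](U). \tag{10}$$

By convexity, $C[\hat y,\nabla f(y)]\ge0$ on $\operatorname{epi}f$.

**Definition 2.** A map $B$ has *weight* $s$ if, for every $x$ and $y=B(x)$, the function $E[x,\hat y,\nabla f(y),s]$ is nonnegative on $\operatorname{epi}f$. Equivalently,

$$2s\big(f(y)-f(u)\big)+s^2\|\nabla f(y)\|^2+\|y-u\|^2\le\|x-u\|^2\quad\text{for all }u. \tag{11}$$

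A map $K(a,x)$ of two points has *weight $s$ with share* $\theta\in[0,1)$ if, for all $a,x$ and $y=K(a,x)$,

$$E[x,\hat y,\nabla f(y),s]\big(\theta\hat a+(1-\theta)U\big)\ge0\quad\text{for all }U\in\operatorname{epi}f.$$

The second notion tests the inequality only on a copy of the epigraph shrunk towards $\hat a$. Since $\operatorname{epi}f$ is convex, a map of weight $s$ that ignores $a$ has weight $s$ with every share.

We begin with short gradient steps.

**Lemma 1.** *Let $0<h\le1/L$. For every $x$, the point $y=G_h(x)$ satisfies*

$$f(x)-f(y)\ge\frac h2\big(\|\nabla f(x)\|^2+\|\nabla f(y)\|^2\big). \tag{12}$$

*Moreover, $(G_h)^j$ has weight $jh$ for every $j\ge1$.*

**Proof.** We use the standard inequality [17] (Theorem 2.1.5)

$$f(x)\ge f(y)+\nabla f(y)^T(x-y)+\tfrac1{2L}\|\nabla f(x)-\nabla f(y)\|^2. \tag{13}$$

Put $g=\nabla f(x)$ and $g'=\nabla f(y)$. Since $x-y=hg$ and $1/L\ge h$, we obtain

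$$f(x)-f(y)\ge h\,g^Tg'+\tfrac h2\|g-g'\|^2,$$

which is (12). Adding (13) to the same inequality with $x$ and $y$ exchanged gives $g^T(g-g')\ge\|g-g'\|^2$. Hence $\|g'\|\le\|g\|$.

Now let $x_{i+1}=G_h(x_i)$. By convexity and (12), for every $u$,

$$\begin{aligned}\|x_i-u\|^2-\|x_{i+1}-u\|^2&\ge2h\big(f(x_i)-f(u)\big)-h^2\|g_i\|^2\\&\ge2h\big(f(x_{i+1})-f(u)\big)+h^2\|g_{i+1}\|^2.\end{aligned} \tag{14}$$

The gradient norms do not increase, so (12) gives $f(x_{i+1})\ge f(x_j)+(j-i-1)h\|g_j\|^2$ for $i<j$. The last expression in (14) is thus at least

$$2h\big(f(x_j)-f(u)\big)+\big(2(j-i)-1\big)h^2\|g_j\|^2.$$

Summing over $i=0,\dots,j-1$ gives (11) with $s=jh$. $\square$

In the next three lemmas, $s>0$ and $\ell>1$ are given, and

$$\eta=\frac{\ell^2-1}{2},\qquad s_1=\frac{\ell-1}{\ell+1}\,s,\qquad b=\frac{s_1}{\ell},\qquad s_2=\frac s\ell. \tag{15}$$

Direct substitution shows that

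$$1+2\eta=\ell^2,\qquad s_1+b+s_2=s,\qquad\eta(s_2-b)=s_1+b. \tag{16}$$

The following identity is purely algebraic. Its points need not lie on the graph of $f$, and we use this freedom in Lemma 4.

**Lemma 2.** *Let $x,g_1,g_2$ and $Y_i=(y_i,\phi_i)$, $i=1,2$, be arbitrary. Put*

$$E_1=E[x,Y_1,g_1,s_1],\qquad E_2=E[y_1-bg_1,Y_2,g_2,s_2],\qquad C_1=C[Y_1,g_1].$$

*Then, for every $U$,*

$$E[x,Y_2,g_2,s](U)=E_1(U)+bC_1(U)+\eta bC_1(Y_2)+E_2(U)+\eta E_2(Y_1)+\eta E_2(Y_2). \tag{17}$$

**Proof.** For every $u$,

$$\|y_1-bg_1-u\|^2=\|y_1-u\|^2+2b\,g_1^T(u-y_1)+b^2\|g_1\|^2.$$

The inner product here cancels the one in $bC_1$. Therefore

$$\begin{aligned}E_1(U)+bC_1(U)+E_2(U)={}&\|x-u\|^2-\|y_2-u\|^2+(b^2-s_1^2)\|g_1\|^2-s_2^2\|g_2\|^2\\&+2(s_1+b)(v-\phi_1)+2s_2(v-\phi_2),\end{aligned}$$

and

$$bC_1(Y_2)+E_2(Y_1)+E_2(Y_2)=2b^2\|g_1\|^2-2s_2^2\|g_2\|^2+2(s_2-b)(\phi_1-\phi_2).$$

Add $\eta$ times the second equation to the first and use (16). The coefficient of $\|g_1\|^2$ is $\ell^2b^2-s_1^2=0$, and that of $\|g_2\|^2$ is $-\ell^2s_2^2=-s^2$. The terms in $\phi_1$ cancel, and the remaining scalar terms sum to $2s(v-\phi_2)$. $\square$

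When two blocks are joined by a long step, the second block needs only the weaker property of Definition 2.

**Lemma 3.** *Let $B$ have weight $s_1$, and let $K$ have weight $s_2$ with share $\eta/\ell^2$. Then the map $x\mapsto K(a,G_b(a))$, where $a=B(x)$, has weight $s$.*

**Proof.** Let $y$ be the output and let $U\in\operatorname{epi}f$. Apply (17) with $Y_1=\hat a$, $g_1=\nabla f(a)$, $Y_2=\hat y$ and $g_2=\nabla f(y)$. The first three terms on the right are nonnegative, by the weight of $B$ and by convexity.

Since $E_2$ is affine, the last three terms sum to

$$\ell^2E_2\Big(\frac{\eta}{\ell^2}\,\hat a+\Big(1-\frac{\eta}{\ell^2}\Big)\frac{U+\eta\hat y}{1+\eta}\Big).$$

The point $(U+\eta\hat y)/(1+\eta)$ lies in $\operatorname{epi}f$, so this sum is nonnegative by the assumption on $K$. $\square$

The next lemma turns the share into a saving. We contract the starting point towards $a$, run a block, and stretch the result by a Mann step. The block then counts for $\alpha$ times its weight, at no additional cost.

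**Lemma 4.** *Let $\theta\in[0,1)$ and $1\le\alpha\le1+\theta/\eta$. Let $K$ have weight $s_1/\alpha$ with share $\theta'=1-(1-\theta)/\alpha$, and let $B$ have weight $s_2$. Define*

$$q=K\Big(a,\;a+\frac{x-a}{\alpha}\Big),\qquad K^+(a,x)=B\Big(a+\alpha\big(G_{b/\alpha}(q)-a\big)\Big). \tag{18}$$

*Then $K^+$ has weight $s$ with share $\theta$.*

**Proof.** Translate the argument and the values of $f$ so that $\hat a=(0,0)$. Then $\operatorname{epi}f$ is a convex set containing the origin. We have $q=K(0,x/\alpha)$, and the output is

$$y=B\big(\alpha q-b\nabla f(q)\big).$$

Take $U\in\operatorname{epi}f$ and put $V=(1-\theta)U$. We must show that $E[x,\hat y,\nabla f(y),s](V)\ge0$. Apply (17) at $V$ with

$$Y_1=\alpha\hat q,\qquad g_1=\nabla f(q),\qquad Y_2=\hat y,\qquad g_2=\nabla f(y).$$

We check the six terms on the right.

- Since $V/\alpha=(1-\theta')U$, relation (10) and the assumption on $K$ give
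$$E_1(V)=\alpha^2E[x/\alpha,\hat q,g_1,s_1/\alpha]\big((1-\theta')U\big)\ge0.$$

- If $Z\in\operatorname{epi}f$, then $Z/\alpha\in\operatorname{epi}f$. By (10), $C_1(Z)=\alpha\,C[\hat q,g_1](Z/\alpha)\ge0$. This applies to $Z=V$ and to $Z=Y_2$.

- The input of $B$ is $y_1-bg_1$, so $E_2\ge0$ on $\operatorname{epi}f$. In particular, $E_2(Y_2)\ge0$.

- The point $Y_1$ may lie outside $\operatorname{epi}f$, so we combine the two remaining terms:
$$E_2(V)+\eta E_2(Y_1)=(1+\eta)\,E_2\Big(\frac{(1-\theta)U+\eta\alpha\,\hat q}{1+\eta}\Big).$$
The bound on $\alpha$ says that $1-\theta+\eta\alpha\le1+\eta$. The argument of $E_2$ is therefore a convex combination of $U$, $\hat q$ and the origin, and the sum is nonnegative.

Thus the right side of (17) is nonnegative. $\square$

**Lemma 5.** *If $B_1,B_2,B_3,B_4$ have weights $s/3$, $s/150$, $s/24$, $s/3$, respectively, then the map (8) has weight $s$.*

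**Proof.** Put $K_0(a,x)=B_2(x)$, which has weight $s/150$ with every share. We apply Lemma 4 twice, both times with $\ell=3/2$ and $\eta=5/8$.

First take total weight $s/16$, share $\theta=39/64$ and $\alpha=15/8$. This is allowed, because $1+\theta/\eta=79/40\ge15/8$. By (15),

$$s_1/\alpha=s/150,\qquad b/\alpha=s/225,\qquad s_2=s/24.$$

With $K=K_0$ and $B=B_3$, we obtain a map $K_1$ of weight $s/16$ with share $39/64$.

Next take total weight $s/2$, share $\theta=3/8$ and $\alpha=8/5=1+\theta/\eta$. Now

$$\theta'=39/64,\qquad s_1/\alpha=s/16,\qquad b/\alpha=s/24,\qquad s_2=s/3.$$

With $K=K_1$ and $B=B_4$, we obtain a map $K_2$ of weight $s/2$ with share $3/8$.

Finally, apply Lemma 3 with total weight $s$ and $\ell=2$. Here $s_1=s/3$, $b=s/6$, $s_2=s/2$ and $\eta/\ell^2=3/8$. Hence $x\mapsto K_2(a,G_{s/6}(a))$, with $a=B_1(x)$, has weight $s$.

The two contractions in (18) have combined ratio $\frac58\cdot\frac8{15}=\frac13$. The input of $B_2$ is therefore $G_{s/18}(a)$, and the map just constructed is (8). $\square$

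The left side of (6) increases with $r$. At $r=4/3$ it is less than

$$\frac{2}{2.27}+\frac1{10.8}+\frac1{42}<1,$$

because $2.27^4<3^3$, $10.8^4<24^3$ and $42^4<150^3$. Thus $r>4/3$. Numerically, $r=1.342\ldots$ and $1/r=0.744\ldots$.

**Theorem 1.** *Let $f$ be convex, with $L$-Lipschitz gradient and a minimizer $x^*$. For every $s>0$, the hybrid $H_s$ has weight $s$. If $Ls\ge1$, its cost is at most $4(Ls)^{1/r}-1$.*

*In particular, let $N\ge3$ and $s=\frac1L\big(\frac{N+1}{4}\big)^r$. Then $y=H_s(x_0)$ is computed with at most $N$ gradient evaluations, and*

$$f(y)-f^*\le\frac{L\|x_0-x^*\|^2}{2}\Big(\frac4{N+1}\Big)^r, \tag{19}$$

$$\|\nabla f(y)\|\le L\|x_0-x^*\|\Big(\frac4{N+1}\Big)^r,\qquad\|\nabla f(y)\|^2\le2L\big(f(x_0)-f^*\big)\Big(\frac4{N+1}\Big)^r. \tag{20}$$

**Proof.** The weight follows from Lemmas 1 and 5, by induction on the recursion (9).

Put $w=Ls$, and let $c(w)$ be the cost of $H_s$ plus one. For $1\le w\le150$,

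$$c(w)\le w+2\le4w^{1/r}.$$

The second inequality holds at $w=1$, and it holds at $w=150$ because $150^{0.74}>40$. It holds between these values by concavity.

For $w>150$, rule (8) makes four calls and three further gradient evaluations. Hence

$$c(w)=2c(w/3)+c(w/24)+c(w/150).$$

All arguments on the right exceed $1$, so induction and (6) give $c(w)\le4w^{1/r}$.

Taking $u=x^*$ in (11) gives (19) and the first bound in (20). Taking $u=x_0$ gives the second. $\square$

The order in (19) is exact for this method. On a linear function, $H_s$ moves by $s$ times the negative gradient and no intermediate point moves further. Thus (7) applies with $\bar\tau=Ls$.

## 4. Convergence of the RHG Method on the Set of Uniformly Convex Functions

As in [4], we call $f$ uniformly convex if $f-\frac m2\|\cdot\|^2$ is convex for some $m>0$. We put $\kappa=L/m$. Then

$$f(x)-f^*\ge\frac m2\|x-x^*\|^2,\qquad\|\nabla f(x)\|\ge m\|x-x^*\|. \tag{21}$$

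Lemmas 2–5 do not involve $L$, which allows a backtracking version. Instead of shortening a rejected step, we replace it by a hybrid of the same weight. Define $\tilde H_s(x)$ as follows:

1. Compute $y=x-s\nabla f(x)$;
2. If (12) holds with $h=s$, return $y$;
3. Otherwise, return $\mathcal R_s\big(\tilde H_{s/3},\tilde H_{s/150},\tilde H_{s/24},\tilde H_{s/3}\big)(x)$.

In this version, one *evaluation* means computing $f$ and $\nabla f$ at one point.

**Lemma 6.** *Let $f$ be convex with $L$-Lipschitz gradient. Then $\tilde H_s$ is well defined and has weight $s$. If $Ls\ge1$, it uses at most $4(150Ls)^{1/r}-1$ evaluations.*

**Proof.** By Lemma 1, the test succeeds whenever $Ls\le1$, so the recursion terminates. Inequality (14) uses only convexity and (12). Hence an accepted step satisfies (11). For a rejected step, (11) follows by induction from Lemma 5.

Let $\Lambda$ be the number of leaves of the recursion tree. We claim that $\Lambda\le(150Ls)^{1/r}$ whenever $150Ls\ge1$. This is clear for a leaf. A rejected call has $Ls>1$, so the claim applies to its four children, and (6) completes the induction.

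The tree has $(\Lambda-1)/3$ internal nodes. A leaf uses at most two evaluations and an internal node at most five. The total is at most $(11\Lambda-5)/3\le4\Lambda-1$. $\square$

The convexity constant can be removed too. Given $x_0$ with $g_0\ne0$ and a tolerance $\varepsilon\in(0,1/2]$, the *backtracking RHG method* has the following steps:

1. Compute the acceleration parameter $\gamma$ from (3) for the points $x_0$ and $x_0-g_0$, and set $s=1/\gamma$ and $x=x_0$;
2. If $\|\nabla f(x)\|\le\varepsilon\|g_0\|$, return $x$;
3. Compute $y=\tilde H_s(x)$;
4. If $\|\nabla f(y)\|\le\frac12\|\nabla f(x)\|$, set $x=y$; otherwise, double $s$;
5. Go to Step 2.

**Theorem 2.** *Let $f$ be uniformly convex with $L$-Lipschitz gradient.*

1. *The iteration $x_{k+1}=H_{1/m}(x_k)$ uses at most $4\kappa^{1/r}$ gradient evaluations per step, and*
$$\|x_k-x^*\|^2\le3^{-k}\|x_0-x^*\|^2.$$

2. *The backtracking RHG method, which uses neither $L$ nor $m$, stops after at most*
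$$2+4(600\kappa)^{1/r}\big(\lceil\log_2(1/\varepsilon)\rceil+3\big)$$
*evaluations.*

**Proof.** Take $u=x^*$ in (11) and use (21). Any map of weight $s$ then satisfies

$$(1+sm+s^2m^2)\,\|y-x^*\|^2\le\|x-x^*\|^2.$$

With $s=1/m$, this inequality and Theorem 1 prove the first statement.

For the second statement, (11) and (21) also give

$$\|\nabla f(y)\|\le\frac{\|x-x^*\|}{s}\le\frac{\|\nabla f(x)\|}{sm}.$$

The test in Step 4 therefore succeeds whenever $s\ge2/m$. Since $m\le\gamma\le L$, the parameter $s$ always lies in $[1/L,4/m]$.

By Lemma 6, one pass through Steps 3 and 4 uses at most $4(150Ls)^{1/r}\le4(600\kappa)^{1/r}$ evaluations. There are at most $\lceil\log_2(1/\varepsilon)\rceil$ successful passes.

The value of $s$ doubles after each unsuccessful pass. These passes together cost at most

$$\frac{4(600\kappa)^{1/r}}{1-2^{-1/r}}\le12(600\kappa)^{1/r}.$$

Step 1 uses two evaluations, which completes the count. $\square$

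## 5. Results

We compare the RHG method with step-size schedules by means of the following result.

**Proposition 2** ([10], Theorem 1.1). *There is an absolute constant $c_1>0$ with the following property. For every $N\ge1$ and all predetermined real steps $t_0,\dots,t_{N-1}$, the iteration (2) satisfies*

$$\sup\frac{2\,(f(x_N)-f^*)}{L\|x_0-x^*\|^2}\ge c_1N^{-r_s}.$$

*The supremum is over all dimensions, all instances of (1), and all starting points $x_0\ne x^*$.*

Together with (19), this gives a polynomial separation.

**Corollary 1.** *There is an absolute constant $c>0$ such that, for every $N\ge3$, the worst-case normalized error of any predetermined $N$-step schedule is at least $cN^{r-r_s}$ times that of the hybrid in Theorem 1. Here $r-r_s>0.07$.*

Table 1 lists the proved guarantees. An exponent $p$ means an error $O(N^{-p})$ for problem (1). The last column omits the factor $\log(1/\varepsilon)$.

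**Table 1.** Worst-case guarantees.

| Method | Coefficients | Exponent | Cost for uniformly convex $f$ |
|---|---|---|---|
| Gradient method, step $1/L$ | fixed | $1$ | $O(\kappa)$ |
| Silver schedule [5,6] | fixed | $1.271\ldots$ | $O(\kappa^{0.787})$ |
| Step lengths of [11] | adaptive or random | $1.275$ | $O(\kappa^{0.785})$ |
| **RHG (Theorems 1 and 2)** | **fixed** | $\mathbf{1.342\ldots}$ | $\mathbf{O(\kappa^{0.745})}$ |
| Momentum [14] | fixed | $2$ | $O(\kappa^{1/2})$ |

The first three methods keep only the current point, whereas RHG also stores $O(\log N)$ earlier points. Our constants are not optimized, so the bound (19) overtakes the silver bound only for very large $N$. We report no numerical experiments.

Theorem 1 also applies to the proximal point method. The proximal map of a proper closed convex function with a minimizer is the gradient step of its Moreau envelope, with $L=1$. The hybrid (9) built from this map therefore has fixed-point residual $O(N^{-r})$.

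## 6. Conclusions

Picard–Mann hybridization can improve the worst-case order of the gradient method beyond every predetermined step-size schedule. A fixed hybrid cannot do so, and neither can any hybrid with factors in $[0,1]$. The gain comes from over-relaxing whole blocks about the endpoint of an earlier block, and from repeating this at every scale. On smooth convex functions, the resulting exponent exceeds $4/3$. On uniformly convex functions with Lipschitz gradient, the corresponding cost is attained by backtracking with no prior constants.

We have not determined the best exponent over all hybrids. It is at least $r$ by Theorem 1, and at most $2$ by the classical lower bound for first-order methods [17]. Whether composition and relaxation alone can match momentum remains open.

## References

1. Stanimirović, P.S.; Miladinović, M.B. Accelerated gradient descent methods with line search. *Numer. Algorithms* **2010**, *54*, 503–520.
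2. Khan, S.H. A Picard–Mann hybrid iterative process. *Fixed Point Theory Appl.* **2013**, *2013*, 69.
3. Petrović, M.J.; Rakočević, V.; Kontrec, N.; Panić, S.; Ilić, D. Hybridization of accelerated gradient descent method. *Numer. Algorithms* **2018**, *79*, 769–786.
4. Petrović, M.J.; Vučetić, A.; Jovanović Spasojević, T. Hybrid modified accelerated gradient method for optimization processes. *Mathematics* **2024**.
5. Altschuler, J.M.; Parrilo, P.A. Acceleration by stepsize hedging: Silver Stepsize Schedule for smooth convex optimization. *Math. Program.* **2025**, *213*, 1105–1118.
6. Altschuler, J.M.; Parrilo, P.A. Acceleration by stepsize hedging: Multi-step descent and the Silver Stepsize Schedule. *J. ACM* **2025**, *72*, 12.
7. Grimmer, B.; Shu, K.; Wang, A.L. Composing optimized stepsize schedules for gradient descent. arXiv:2410.16249.
8. Zhang, Z.; Jiang, R. Accelerated gradient descent by concatenation of stepsize schedules. *SIAM J. Optim.* **2026**, *36*, 1182–1210.
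9. Ye, Y.; Liu, K. Silver rate is (almost) optimal for gradient descent. arXiv:2609.09152.
10. Jeong, Y.; Hong, Y. Silver rate is sharp for gradient descent. arXiv:2611.30100.
11. Divilkovskiy, M. Adaptive gradient descent breaks the silver rate. arXiv:2612.38130.
12. Luner, A.; Grimmer, B. On averaging and extrapolation for gradient descent. arXiv:2402.12493.
13. Pushkin, D.; Barba, L. Multilayer Lookahead: A nested version of Lookahead. Preprint, 2021.
14. Nesterov, Y. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. *Dokl. Akad. Nauk SSSR* **1983**, *269*, 543–547.
15. Kim, H.; Ryu, E.K.; Das Gupta, S. A domain-specific harness for end-to-end automation of optimization research. Preprint, 2026 (cited from memory).
16. Drori, Y.; Teboulle, M. Performance of first-order methods for smooth convex minimization: A novel approach. *Math. Program.* **2014**, *145*, 451–482.
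17. Nesterov, Y. *Introductory Lectures on Convex Optimization*; Kluwer: Boston, MA, USA, 2004.
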